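# By How Much Can Predictive Inverse Dynamics Outperform Behavior Cloning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive inverse dynamics model (PIDM) predicts the state $k$ steps ahead and then infers an action from it. Schäfer et al. (2026) showed that its sample efficiency relative to behavior cloning (BC) is asymptotically a Fisher information ratio $\lambda\ge1$, given i.i.d. samples and a known state predictor. We remove both restrictions and prove matching lower bounds. On trajectory data with a known predictor, the gain that can be guaranteed is exactly $\max\{1,\lambda/k\}$, and the usual estimator can be worse than BC by a factor of order $k$. With a learned predictor, $m$ labeled trajectories and $N$ action-free trajectories, the minimax rollout error is of order

$$\min\Big\{1,\ \frac{\log|\mathcal I|}{m}+\frac{\log|\mathcal P|}{m+N/(1+k\rho)}\Big\}.$$

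Here $\mathcal I$ and $\mathcal P$ are the classes of inverse models and predictors, and $\rho$ bounds the fraction of action variance that the future state explains. The upper bound holds at every sample size, is free of the horizon, needs no support condition, and extends to misspecified models.

## 1 Introduction

In offline imitation learning, an agent must reproduce an expert's behavior from recorded demonstrations alone. Behavior cloning (BC) does so by fitting actions to states, and its main cost is the number of action-labeled demonstrations it needs.

A predictive inverse dynamics model (PIDM) acts in two steps. A state predictor proposes a state $k$ steps ahead, and an inverse dynamics model (IDM) turns this proposal into an action (Du et al., 2023; Tian et al., 2025). Schäfer et al. (2026, Theorem 2 and Corollary 2) studied the ratio $\eta$ of the sample sizes that BC and PIDM need. For estimators with matching bias, they proved that $\eta$ is asymptotically a ratio of Fisher informations, $F_\xi/F_\mu\ge1$.

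However, this result assumes i.i.d. samples and a known state predictor, and it measures parameter error at training time. What remains of the gain when the samples are overlapping windows of trajectories? How large is it when the predictor must be learned and the policy is judged by its rollouts?

We answer both questions. First, we prove a finite-sample rollout guarantee for PIDM with both components learned (Theorem 1). It requires neither correct specification nor any condition on the predictor's support.

Second, we find the sharp form of the Fisher ratio on trajectories, which is $\max\{1,F_\xi/(kF_\mu)\}$ (Theorem 2). Schäfer et al. (Appendix B.2) expected their ratio to survive temporal dependence. For episodic data, we show that it does when $k=1$ and can fail for every $k\ge2$.

Third, we show that Theorem 1 is minimax optimal for well-specified models, jointly in both sample sizes, both class sizes, the lookahead and the explained variance (Theorem 3). This determines the minimax sample efficiency gain up to universal constants (Corollary 1).

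## 2 Related Work

**PIDMs.** The closest work is Schäfer et al. (2026). Besides the Fisher ratio, they identify the action variance $\Delta$ explained by the future state, and they decompose the error caused by an inexact predictor under a support condition. Morin et al. (2026) bound the policy's KL error by that of the IDM when the predictor is exact, and argue that IDMs are often simpler than policies. Yu (2026) shows that PIDM and BC have the same population target and gives a sensitivity bound. We know of no earlier minimax rate that accounts for learning the predictor and for the lookahead.

**BC and trajectory modeling.** Foster et al. (2024) show that log-loss BC over a finite class $\Pi$ containing the expert has squared Hellinger rollout error $O(\log|\Pi|/n)$. Rohatgi et al. (2025) allow misspecification by using the $\rho$-estimator of Baraud et al. (2017). Our inequality (7) is a version of their result. These bounds make no use of action-free data.

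**Statistical tools.** We use the test function of Suresh (2021) inside the min-max median-of-means rule of Lecué and Lerasle (2020). Lemma 1 is a truncated form of known Hellinger chain rules (Jayram, 2009), and stopping on a cumulative distance also appears in Goel et al. (2026). Variance inflation from overlapping windows is classical (Hansen and Hodrick, 1980). The lower bounds combine Assouad's method with Shannon's one-time pad. What is new here is the action-free test (2), the hard instances, and the resulting rates.

## 3 Preliminaries

**Problem setting.** An MDP has standard Borel state and action spaces, horizon $H$, and unknown transitions. A policy $\pi$ induces a law $P^\pi$ on trajectories $(s_1,a_1,\dots,a_H,s_{H+1})$. We set $s_t=s_{H+1}$ for $t>H+1$.

The expert $\pi^\star$ is Markov and may be stochastic. The learner receives $m\ge2$ labeled and $N\ge0$ action-free expert trajectories, all independent. The i.i.d. triples of Schäfer et al. form the case $H=k=1$, with their future state playing the role of $s_2$.

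**PIDM.** A predictor $p$ is a sequence of kernels $p_t(s'\mid s)$, and an IDM $h$ is a sequence of kernels $h_t(a\mid s,s')$. Together they define the policy

$$(ph)_t(\cdot\mid s)=\int h_t(\cdot\mid s,s')\,p_t(ds'\mid s).$$

Under the expert, let $p_t^\star$ be the law of $s_{t+k}$ given $s_t$, and let $h_t^\star$ be the law of $a_t$ given $(s_t,s_{t+k})$. Then $p^\star h^\star=\pi^\star$. The learner has finite classes $\mathcal P$ of predictors and $\mathcal I$ of IDMs.

**BC** fits a policy to the labeled state–action pairs. For a fair comparison, it may use the same policies $\{ph:p\in\mathcal P,\ h\in\mathcal I\}$.

**Notation.** Let $D^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The *rollout error* of $\pi$ is

$$L(\pi)=D^2(P^\pi,P^{\pi^\star}).$$

For any reward whose total lies in $[0,1]$, the value of $\pi$ is within $\sqrt{2L(\pi)}$ of the expert's.

Expectations are taken over expert trajectories unless stated otherwise. For Markov policies, put $U=\sum_{t\le H}D^2(\pi_t(\cdot\mid s_t),\pi_t'(\cdot\mid s_t))$ and

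$$d^2(\pi,\pi')=\mathbb E\min\{1,U\},\qquad \bar d^{\,2}(\pi,\pi')=\mathbb EU .$$

Both $d$ and $\bar d$ are pseudometrics. We write $C$ for universal constants and $\asymp$ for equality up to universal factors.

## 4 Theoretical Analysis

Section 4.1 bounds the rollout error of PIDM, and Section 4.2 derives the sample efficiency gain. The proofs are in Appendix A.

### 4.1 Generalization with a Learned State Predictor

Rollout error is determined, up to constants, by errors along expert trajectories.

**Lemma 1.** *Every Markov policy satisfies $\frac1{10}d^2(\pi,\pi^\star)\le L(\pi)\le6\,d^2(\pi,\pi^\star)$.*

Our bound involves two properties of an IDM $h$. Draw $s'\sim p_t^\star(\cdot\mid s)$ and $a\sim h_t(\cdot\mid s,s')$. The *explained fraction* $\rho(h)$ is the least $\rho\in[0,1]$ such that

$$\operatorname{Var}\big(\mathbb E[g(a)\mid s,s']\,\big|\,s\big)\le\rho\operatorname{Var}\big(g(a)\mid s\big)\tag{1}$$

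for every $t$, almost every expert state $s=s_t$, and every bounded $g$. For binary actions, $\rho(h^\star)$ is the essential supremum of $\Delta(s)/\operatorname{Var}(a\mid s)$, where $\Delta(s)$ is the state-wise gap of Schäfer et al.

The *approximation error* is

$$\mathrm{apx}(h)=\min_{p\in\mathcal P}\bar d^{\,2}(ph,p^\star h).$$

It vanishes if $p^\star\in\mathcal P$, and it ignores prediction errors that leave the action distribution unchanged.

**Tests.** To compare two policies $\pi,\pi'$ at state $s_t$, define

$$g_t(a)=\frac{\pi_t'(a\mid s_t)-\pi_t(a\mid s_t)}{\pi_t'(a\mid s_t)+\pi_t(a\mid s_t)},\qquad e_t=\frac12\int g_t^2\,d(\pi_t+\pi_t').$$

Densities are taken with respect to the average of the two kernels, and $0/0=0$. Let $w_t=\min\{1,(1-\sum_{j<t}e_j)_+/e_t\}$, with $w_t=0$ if $e_t=0$. Then $w_t$ depends only on $s_1,\dots,s_t$, and $\sum_tw_te_t=\min\{1,\sum_te_t\}$.

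On an action-free trajectory, an IDM $h$ gives the statistic

$$Z_h(\pi,\pi')=\sum_{t=1}^Hw_t\int g_t(a)\,h_t(da\mid s_t,s_{t+k}).\tag{2}$$

On a labeled trajectory we use

$$Z_{\rm bc}(\pi,\pi')=\frac{\prod_t\pi_t'(a_t\mid s_t)-\prod_t\pi_t(a_t\mid s_t)}{\prod_t\pi_t'(a_t\mid s_t)+\prod_t\pi_t(a_t\mid s_t)}.$$

Both statistics change sign when $\pi$ and $\pi'$ are swapped.

**Selection rule.** Suppose we are given a finite list $\Pi$, a statistic $Z$ and $M$ trajectories. Let $B$ be the least odd integer with $B\ge8\ln(|\Pi|/\delta)$, and form $B$ disjoint blocks of $\lfloor M/B\rfloor$ trajectories. Let $T(\pi,\pi')$ be the median of the block means of $Z(\pi,\pi')$. The rule returns a minimizer of $\max_{\pi'\in\Pi}T(\pi,\pi')$. If $M<B$, it returns any element.

**Estimator.** Let $\Pi_h=\{ph:p\in\mathcal P\}$.

1. For each $h\in\mathcal I$, select $\widehat\pi_h\in\Pi_h$ using $Z_h$ on the action-free data.
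2. For each $h\in\mathcal I$, select $\widetilde\pi_h\in\Pi_h$ using $Z_{\rm bc}$ on half of the labeled data.
3. Select $\widehat\pi$ from these $2|\mathcal I|$ policies using $Z_{\rm bc}$ on the other half.

The output is a PIDM policy, and the procedure does not need to know $\rho(h)$.

**Theorem 1.** *Fix any MDP, expert, lookahead $k\ge1$ and finite classes $\mathcal P,\mathcal I$. Let $\delta\in(0,1/3)$.*

*(a) For any IDM $h$ chosen independently of the action-free data, with probability at least $1-\delta$,*

$$d(\widehat\pi_h,\pi^\star)\le d(p^\star h,\pi^\star)+C\sqrt{\mathrm{apx}(h)+\frac{(1+k\rho(h))\ln(|\mathcal P|/\delta)}{N}}.\tag{3}$$

*(b) With probability at least $1-3\delta$,*

$$L(\widehat\pi)\le C\min_{h\in\mathcal I}\Big\{L(p^\star h)+\mathrm{apx}(h)+\frac{\ln(|\mathcal P|/\delta)}{m+N/(1+k\rho(h))}\Big\}+\frac{C\ln(|\mathcal I|/\delta)}{m}.\tag{4}$$

Part (a) has leading constant one, and $d^2(\cdot,\pi^\star)=L$ when $H=1$. A guarantee for an IDM paired with the true predictor therefore carries over to a learned predictor at an explicit additive cost. No density ratio between the two predictors appears.

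Part (b) shows that labels are needed mainly to pay for the IDM. The predictor can be paid for with action-free trajectories, at a rate of $1+k\rho(h)$ of them per labeled one.

### 4.2 Sample Efficiency Gain

We first keep the known predictor of Schäfer et al. and replace their i.i.d. samples by trajectories. Let $h_\xi$ be an IDM with a scalar parameter, and let BC use the policies $\pi_\xi=p^\star h_\xi$. At the true parameter $\xi^\star$, define the scores and informations

$$\phi_t=\partial_\xi\ln\pi_{\xi,t}(a_t\mid s_t),\qquad \psi_t=\partial_\xi\ln h_{\xi,t}(a_t\mid s_t,s_{t+k}),$$

$$F_\mu=\sum_t\mathbb E\phi_t^2,\qquad F_\xi=\sum_t\mathbb E\psi_t^2,\qquad \lambda=F_\xi/F_\mu .$$

**Assumption 1 (Regularity).** We have $h_{\xi^\star}=h^\star$ and $0<F_\mu,F_\xi<\infty$. Each score has mean zero given the inputs of its model. The maximizers of the summed BC and IDM log-likelihoods are asymptotically linear, with influence functions $F_\mu^{-1}\sum_t\phi_t$ and $F_\xi^{-1}\sum_t\psi_t$.

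This is the usual behavior of smooth M-estimators (van der Vaart, 1998, Chapter 5), and only Theorem 2 uses it. Let $\eta$ be the asymptotic variance of the BC estimator divided by that of the IDM estimator. It is the ratio of the sample sizes they need for equal precision.

**Theorem 2.**

*(a) Under Assumption 1, $\eta\ge\lambda/k$, with equality if $k=1$. Hence the better of the two estimators gains a factor of at least $\max\{1,\lambda/k\}$ over BC.*

*(b) No larger gain can be guaranteed. For every $k\ge1$ and $\lambda>1$, there is a family of MDPs and experts, indexed by $\xi\in\mathbb R$, that shares one predictor $p^\star$ and satisfies Assumption 1 with ratio $\lambda$. On this family, BC has mean squared error $1/m$ from $m$ labeled trajectories, and every estimator based on them has worst-case mean squared error at least*

$$\frac1{m\max\{1,\lambda/k\}}.$$

*(c) If $\lambda\le k$, the transitions in this family do not depend on $\xi$, and*

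$$\eta=\frac{\lambda^2}{\lambda^2+(\lambda-1)(k-\lambda)}.$$

For $H=k=1$, part (a) recovers $\eta=F_\xi/F_\mu$. Part (c) gives $\eta<1$ whenever $1<\lambda<k$. For example, at $\lambda=2$ the i.i.d. formula predicts a twofold gain, while the true ratio is $4/(k+2)$.

We now return to a learned predictor and finite samples. Fix $k$, $H$, $\rho\in[0,1]$ and positive integers $\ell_{\rm sp},\ell_{\rm idm}$. Call an MDP and expert *admissible* for $(\mathcal P,\mathcal I)$ if $p^\star\in\mathcal P$, $h^\star\in\mathcal I$ and $\rho(h^\star)\le\rho$.

The *minimax error* $R(m,N)$ is the infimum of all $\varepsilon$ with the following property. For all classes with $|\mathcal P|\le2^{\ell_{\rm sp}}$ and $|\mathcal I|\le2^{\ell_{\rm idm}}$, some learner attains $L\le\varepsilon$ with probability at least $0.9$ on every admissible instance. Learners may be randomized and may output any history-dependent policy.

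**Theorem 3.** *For all $k\ge1$, $H\ge2k$, $\rho\in[0,1]$, $m\ge2$ and $N\ge0$,*

$$R(m,N)\asymp\min\Big\{1,\ \frac{\ell_{\rm idm}}{m}+\frac{\ell_{\rm sp}}{m+N/(1+k\rho)}\Big\}.\tag{5}$$

*The estimator of Theorem 1 attains this rate. The lower bound holds with finitely many states and two actions.*

BC over $\{ph\}$ attains the rate for $N=0$, by (7) below. Suppose now that each labeled trajectory comes with $r$ action-free ones, and let $m_r(\varepsilon)$ be the least $m$ with $R(m,rm)\le\varepsilon$. Up to constants, $m_0(\varepsilon)$ is the number of labeled trajectories that the best form of BC needs.

**Corollary 1.** *Under the conditions of Theorem 3, for every integer $r\ge0$ and every $\varepsilon$ below a universal constant,*

$$\frac{m_0(\varepsilon)}{m_r(\varepsilon)}\asymp\min\Big\{1+\frac{\ell_{\rm sp}}{\ell_{\rm idm}},\ \ 1+\frac r{1+k\rho}\Big\}.\tag{6}$$

The minimax gain is thus large exactly when two conditions hold together. The IDM class must be much simpler than the predictor class, and action-free trajectories must outnumber labeled ones by a factor much greater than $1+k\rho$.

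## 5 Conclusion

We determined how much PIDM can gain over BC on trajectory data. With a known predictor, the Fisher ratio must be divided by the lookahead. With a learned predictor, the minimax rollout error is (5) and the gain is (6).

The results have limits. Our estimator enumerates the model classes, so it is not computationally efficient. The lower bounds are worst-case statements, and particular tasks can be easier (Appendix B). Finally, (6) allows only a constant minimax gain when no extra data are available, and we do not determine that constant.

## A Proofs

### A.1 Notation

Let $\mathcal F_t=\sigma(s_1,a_1,\dots,a_{t-1},s_t)$, with $\mathcal F_t=\mathcal F_{H+1}$ for $t>H+1$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. By the Markov property, given $\mathcal F_t$, the state $s_{t+k}$ has law $p_t^\star(\cdot\mid s_t)$. Given $s_{t+k}$ as well, $a_t$ has law $h_t^\star(\cdot\mid s_t,s_{t+k})$.

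We use the standard inequalities $2D^2\le\mathrm{KL}\le\chi^2$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$. A *sign* is a $\{\pm1\}$-valued variable. For signs with means $\mu$ and $\mu'$, we have $\chi^2=(\mu-\mu')^2/(1-\mu'^2)$.

### A.2 Proof of Lemma 1

Let $u_t=D^2(\pi_t(\cdot\mid s_t),\pi_t^\star(\cdot\mid s_t))$, $U=\sum_tu_t$ and $d=d(\pi,\pi^\star)$. Put

$$X_t=\sqrt{\pi_t(a_t\mid s_t)/\pi_t^\star(a_t\mid s_t)},\qquad \Lambda_t=X_1\cdots X_t,\qquad\Lambda_0=1.$$

Then $\mathbb E_tX_t=1-u_t$ and $\mathbb E_t(X_t-1)^2\le2u_t$. The transitions cancel in the trajectory likelihood ratio, so $\mathbb E\Lambda_H=1-L(\pi)$ and $\mathbb E(\Lambda_H-1)^2\le2L(\pi)$.

*Upper bound.* Let $f(x)=x-(x-1)^2/2$ on $[0,2]$ and $f(x)=3/2$ for $x>2$. This function is nondecreasing, takes values in $[-1/2,3/2]$, satisfies $f(x)\le x$, and has a 1-Lipschitz derivative. For $x\in[0,2]$, Taylor's inequality gives

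$$\mathbb E_tf(xX_t)\ge f(x)-(2-x)xu_t-x^2u_t\ge f(x)-4u_t .$$

The outer inequality also holds for $x>2$, since then $f(xX_t)\ge f(2X_t)$ and $f(x)=f(2)$.

Let $\tau$ be the last $t\le H$ with $u_1+\dots+u_t\le1$. The event $\{t\le\tau\}$ lies in $\mathcal F_t$, so telescoping gives

$$\mathbb Ef(\Lambda_\tau)\ge1-4\,\mathbb E\sum_{t\le\tau}u_t\ge1-4d^2 .$$

Also $\Pr(\tau<H)=\Pr(U>1)\le d^2$. Therefore $1-L(\pi)\ge\mathbb Ef(\Lambda_H)\ge1-4d^2-2d^2$.

*Lower bound.* Since $\mathbb E_t[X_te^{u_t}]=(1-u_t)e^{u_t}\le1$, we have $\mathbb E[\Lambda_He^U]\le1$. Hence $\mathbb E[\Lambda_HU]\le L(\pi)$. Treating $\Lambda_H\ge1/2$ and $\Lambda_H<1/2$ separately gives

$$\min\{1,U\}\le2\Lambda_HU+4(\Lambda_H-1)^2 .$$

Taking expectations yields $d^2\le10L(\pi)$. ∎

### A.3 Proof of Theorem 1

We need three lemmas, on overlapping windows, on a single test, and on the selection rule.

**Lemma 2.** *Let each $G_t$ be square integrable and $\mathcal F_{t+k}$-measurable, with $\mathbb E_tG_t=0$. Then $\mathbb E(\sum_tG_t)^2\le k\sum_t\mathbb EG_t^2$, with equality if $k=1$.*

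*Proof.* If $t'\ge t+k$, then $\mathbb E[G_tG_{t'}]=\mathbb E[G_t\,\mathbb E_{t'}G_{t'}]=0$. So the terms within each residue class modulo $k$ are orthogonal. Apply Cauchy–Schwarz to the $k$ class sums. ∎

**Lemma 3.** *For probability measures $P,P'$, let $g$ be any version of $d(P'-P)/d(P'+P)$ with $|g|\le1$, and let $e=\frac12\int g^2d(P+P')$. Then $D^2(P,P')\le e\le1$. For any probability measure $Q$, with $u=D^2(Q,P)$,*

$$\int g\,dQ\le-\frac e2+10u,\qquad\int g^2dQ\le4(e+u).$$

*Proof.* Write $p,p',q$ for densities with respect to a common measure. The bounds on $e$ follow from $(\sqrt p+\sqrt{p'})^2\ge p+p'$ and $|g|\le1$.

Since $\int g(p+p')=0$ and $\int g(p'-p)=2e$, we have $\int gp=-e$. Also $\int g^2p\le2e$. Now write $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ and apply Cauchy–Schwarz:

$$\int gq\le-e+2u+4\sqrt{eu}\le-\frac e2+10u .$$

The last claim follows from $q\le2p+2(\sqrt q-\sqrt p)^2$. ∎

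**Lemma 4.** *Apply the selection rule to $M$ i.i.d. trajectories with an antisymmetric statistic $Z$. Fix $\pi^\circ\in\Pi$, $u\ge0$ and $\kappa\ge1$. Suppose that for each $\pi'\in\Pi$ there are functions $G$, $W\in[0,1]$ and $V\ge0$ of the trajectory such that, with $\omega(\pi')=\mathbb EW$,*

$$Z(\pi^\circ,\pi')\le G-\frac W2+10V,\qquad\mathbb EG=0,\qquad\mathbb EG^2\le4\kappa(\omega(\pi')+u),\qquad\mathbb EV\le u.$$

*Then, with probability at least $1-\delta$, the output $\widehat\pi$ satisfies $\omega(\widehat\pi)\le C\big(u+\kappa\ln(|\Pi|/\delta)/M\big)$.*

*Proof.* If $M<B$, the claim follows from $\omega\le1$. Otherwise the block size $b$ is at least $M/(2B)$.

Fix $\pi'$, and write $\omega=\omega(\pi')$ and $Y=G-(W-\omega)/2$. Then $\mathbb EY=0$ and

$$\mathbb EY^2\le2\,\mathbb EG^2+\omega/2\le9\kappa(\omega+u).$$

By Chebyshev's and Markov's inequalities, with probability at least $3/4$ the means over one block satisfy

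$$\bar Y\le\sqrt{72\kappa(\omega+u)/b}\le\frac{\omega+u}4+\frac{72\kappa}b,\qquad\bar V\le8u.$$

In that case the block mean of $Z(\pi^\circ,\pi')$ is at most $\Gamma-\omega/4$, where $\Gamma=81u+72\kappa/b$.

By Hoeffding's inequality, at least half of the blocks violate this bound with probability at most $e^{-B/8}\le\delta/|\Pi|$. So with probability at least $1-\delta$, we have $T(\pi^\circ,\pi')\le\Gamma-\omega(\pi')/4$ for all $\pi'$.

Since $B$ is odd, $T$ is antisymmetric. On the event above, the definition of $\widehat\pi$ gives

$$\frac{\omega(\widehat\pi)}4-\Gamma\le T(\widehat\pi,\pi^\circ)\le\max_{\pi'}T(\pi^\circ,\pi')\le\Gamma .$$

Thus $\omega(\widehat\pi)\le8\Gamma$. ∎

*Proof of part (a).* Condition on $h$ and let $q=p^\star h$. Choose $\pi^\circ\in\Pi_h$ with $\bar d^{\,2}(\pi^\circ,q)=\mathrm{apx}(h)$, and put $u_t=D^2(q_t(\cdot\mid s_t),\pi_t^\circ(\cdot\mid s_t))$. For the pair $(\pi^\circ,\pi')$, define

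$$G_t=w_t\Big(\int g_t\,dh_t(\cdot\mid s_t,s_{t+k})-\int g_t\,dq_t(\cdot\mid s_t)\Big),$$

$$G=\sum_tG_t,\qquad W=\sum_tw_te_t,\qquad V=\sum_tu_t .$$

Lemma 3, applied at each step, gives $Z_h(\pi^\circ,\pi')\le G-W/2+10V$. It also gives $\omega(\pi')=\mathbb EW\ge d^2(\pi^\circ,\pi')$. By construction, $\mathbb EV=\mathrm{apx}(h)$.

Both $w_t$ and the function $g_t$ are determined by $\mathcal F_t$. Hence $\mathbb E_tG_t=0$, and (1) together with Lemma 3 yields

$$\mathbb E_tG_t^2\le\rho(h)\,w_t^2\int g_t^2\,dq_t\le4\rho(h)(w_te_t+u_t).$$

Lemma 2 then gives $\mathbb EG^2\le4k\rho(h)\big(\omega(\pi')+\mathrm{apx}(h)\big)$.

So Lemma 4 applies with $\kappa=1+k\rho(h)$ and $u=\mathrm{apx}(h)$, and it bounds $d^2(\widehat\pi_h,\pi^\circ)$. Inequality (3) follows from

$$d(\widehat\pi_h,\pi^\star)\le d(\widehat\pi_h,\pi^\circ)+\sqrt{\mathrm{apx}(h)}+d(q,\pi^\star).$$

*Proof of part (b).* Consider selection from any list $\Pi$ using $Z_{\rm bc}$ on $M$ labeled trajectories, and let $\pi^\circ$ minimize $L$ over $\Pi$. The transitions cancel, so $Z_{\rm bc}(\pi^\circ,\pi')$ is the function $g$ of Lemma 3 for the pair $(P^{\pi^\circ},P^{\pi'})$.

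Take $Q=P^{\pi^\star}$. Lemma 4 then applies with $\kappa=1$, $G=Z_{\rm bc}-\mathbb EZ_{\rm bc}$, and the constants $W=e$ and $V=u=L(\pi^\circ)$. By the triangle inequality for $D$, with probability at least $1-\delta$,

$$L(\text{output})\le C\Big(\min_{\pi\in\Pi}L(\pi)+\frac{\ln(|\Pi|/\delta)}M\Big).\tag{7}$$

Let $h$ attain the minimum in (4). This choice does not depend on the data. Put $A=L(p^\star h)+\mathrm{apx}(h)$ and $\kappa=1+k\rho(h)$.

Lemma 1 and the triangle inequality for $d$ give $\min_{\pi\in\Pi_h}L(\pi)\le CA$. Apply (7) to $\widetilde\pi_h$, and apply (3) with Lemma 1 to $\widehat\pi_h$. With probability at least $1-2\delta$,

$$\min\{L(\widetilde\pi_h),L(\widehat\pi_h)\}\le C\Big(A+\ln(|\mathcal P|/\delta)\min\Big\{\frac1m,\frac\kappa N\Big\}\Big).$$

The last minimum is at most $2/(m+N/\kappa)$. The data in step 3 are independent of the $2|\mathcal I|$ candidates, so one more use of (7) proves (4). ∎

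### A.4 Proof of Theorem 2

*Part (a).* Both scores have mean zero given $\mathcal F_t$. The score $\phi_t$ is $\mathcal F_{t+1}$-measurable, and $\psi_t$ is $\mathcal F_{t+k}$-measurable. Lemma 2 gives

$$\operatorname{Var}\Big(\sum_t\phi_t\Big)=F_\mu,\qquad J:=\operatorname{Var}\Big(\sum_t\psi_t\Big)\le kF_\xi,$$

with equality in the second relation if $k=1$. The asymptotic variances are therefore $1/F_\mu$ and $J/F_\xi^2$. Hence

$$\eta=\frac{F_\xi^2}{JF_\mu}\ge\frac\lambda k.\tag{8}$$

*Part (b).* We make $k$ different windows reveal the same random variable. Let $H=2k$. Actions are pairs $a_t=(K_t,x_t)$. The expert draws independent uniform keys $K_t\in[0,1)$. It sets $x_t=0$, except that $x_k=x\sim\mathcal N(\xi,1)$.

For $t\le k$, the state is $s_t=(K_1,\dots,K_{t-1})$. At step $k$, the environment draws a variable $z$ as specified below. It then computes $y_j=K_j+\Phi(z)\bmod1$ for $j\le k$, where $\Phi$ is the standard normal distribution function. The later states are $s_{k+t}=(y_t,\dots,y_k)$ for $1\le t\le k$, and $s_{2k+1}$ is empty.

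- If $\lambda\le k$, let $\iota=(\lambda-1)/(k-1)$. Let $z$ be $x$ plus independent $\mathcal N(0,1/\iota-1)$ noise, and replace $y_k$ by $0$.
- If $\lambda>k$, let $\iota=\lambda/k$. Consider the joint law in which $z\sim\mathcal N(\xi,1/\iota)$ and $x$ is $z$ plus independent $\mathcal N(0,1-1/\iota)$ noise. Draw $z$ from its conditional law given $x$.

In both cases $z\sim\mathcal N(\xi,1/\iota)$.

For $t\le k$, the keys $K_t,\dots,K_k$ are independent of $(s_t,x,z)$. So $s_{t+k}$ is independent of $(s_t,x,z)$, and its law does not involve $\xi$. For $t>k$, the future state is empty and both scores vanish. Thus all $\xi$ share one predictor $p^\star$.

For $t<k$, given $(s_t,s_{t+k})$, the key $K_t=y_t-\Phi(z)\bmod1$ is a one-to-one function of $z$. Hence $\psi_t=\iota(z-\xi)$. In the first case, $\psi_k=x-\xi$. In the second case, $a_k$ is a one-to-one function of $(z,x)$ given $y_k$, so $\psi_k=\iota(z-\xi)$.

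In both cases $F_\xi=\lambda$. The only nonzero BC score is $\phi_k=x-\xi$, so $F_\mu=1$. All scores are affine in $\xi$, so both estimators are exactly linear and Assumption 1 holds. The BC estimator is the sample mean of $x$, which has mean squared error $1/m$.

A trajectory is a function of the keys and $(x,z)$. For these variables, $x$ is sufficient in the first case and $z$ is sufficient in the second. The sufficient statistic is therefore normal with mean $\xi$ and variance $1/\max\{1,\lambda/k\}$. The minimax squared error for an unrestricted normal mean, from $m$ draws, is the variance divided by $m$. This proves (b).

*Part (c).* In the first case the transitions do not involve $\xi$, and

$$\sum_t\psi_t=\lambda(x-\xi)+(\lambda-1)(z-x).$$

The two terms are independent, so $J=\lambda^2+(\lambda-1)^2(1/\iota-1)=\lambda^2+(\lambda-1)(k-\lambda)$. Substituting into (8) gives the claim. ∎

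### A.5 Proof of Theorem 3

The upper bound follows from $L\le1$ and from (4) with $h=h^\star$ and $\delta=1/30$.

For the lower bound, we use families indexed by $v\in\{\pm1\}^\ell$. Every state contains a context $c$, which stays fixed during an episode. Each $c\in\{1,\dots,\ell\}$ has probability $\zeta/\ell$, and the remaining mass goes to a context $0$ in which the expert always plays $+1$.

Given $c\ge1$, the instance depends on $v$ only through $v_c$. Let $L_{c,\pm}(\pi)$ be the rollout error conditional on $c$ when $v_c=\pm1$. Two indices are *neighbors* if they differ in one coordinate.

**Lemma 5 (Assouad's method).** *Suppose that $L_{c,+}(\pi)+L_{c,-}(\pi)\ge\sigma$ for all $c\ge1$ and all policies $\pi$. Suppose also that the data laws of neighbors are within total variation $1/2$. Then every learner has, for some $v$, error $L\ge\zeta\sigma/16$ with probability at least $1/7$.*

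*Proof.* For each $c$, at least one of the events $\{L_{c,+}\ge\sigma/2\}$ and $\{L_{c,-}\ge\sigma/2\}$ occurs. Their probabilities under the two corresponding neighbors therefore sum to at least $1/2$.

Draw $v$ uniformly, and let $S$ be the fraction of $c\ge1$ with $L_{c,v_c}\ge\sigma/2$. Then $\mathbb ES\ge1/4$. Since $S\le1$, it follows that $\Pr(S\ge1/8)\ge1/7$. The law of the context does not depend on the policy, so $L\ge\zeta S\sigma/2$. ∎

Since $1/7>0.1$, any admissible family of this kind gives $R(m,N)\ge\zeta\sigma/16$. We construct three, all with actions in $\{\pm1\}$.

**Family 1: the cost of the IDM.** Let $\ell=\ell_{\rm idm}$. The state is always $c$. The expert plays $v_c$ at time $1$ and $+1$ afterwards. This family has one predictor and $2^\ell$ IDMs, and $\rho(h^\star)=0$.

If a policy first plays $+1$ with probability $x$, then data processing gives

$$L_{c,+}+L_{c,-}\ge2-\sqrt x-\sqrt{1-x}\ge1/2 .$$

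Neighbors that differ at $c$ produce the same data unless some labeled trajectory has context $c$. That event has probability at most $m\zeta/\ell$. Taking $\zeta=\min\{1,\ell/(2m)\}$ gives

$$R(m,N)\ge C^{-1}\min\{1,\ell_{\rm idm}/m\}.\tag{9}$$

**Family 2: the cost of the predictor.** Let $\ell=\ell_{\rm sp}$ and keep the same expert, but set $s_t=(c,a_1)$ for $t\ge2$. One IDM now serves all $v$: it reads $a_1$ from the future state and plays $+1$ afterwards. There are $2^\ell$ predictors. The previous argument, with $m+N$ in place of $m$, gives

$$R(m,N)\ge C^{-1}\min\{1,\ell_{\rm sp}/(m+N)\}.\tag{10}$$

**Family 3: the cost of the lookahead.** Suppose that $k\rho\ge1$. We arrange that all $k$ initial actions depend on $v_c$, while the states reveal $v_c$ only through a single draw $z$. Set $\ell=\ell_{\rm sp}$, $\zeta=1$ and

$$M=m+\frac N{k\rho},\qquad\theta^2=\frac{\min\{1,\ell/M\}}{24k\rho},\qquad\gamma=\frac{\sqrt\rho}{16},\qquad\alpha=\gamma\theta,\qquad\beta=2\gamma(1-\theta^2).$$

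Then $\theta^2\le1/24$, $\alpha\le1/64$, $\beta\le1/8$ and $k\alpha^2\le1$.

*Construction.* At each time $t\le k$, the expert plays an independent sign $a_t$ with mean $v_c\alpha$. The environment responds with a sign $x_t$ of conditional mean $\beta a_t/(1+v_c\alpha a_t)$. Under the expert, the pair has law $(1+v_c\alpha a+\beta ax)/4$. So $x_t$ is uniform, and

$$\mathbb E[a_t\mid c,x_t]=v_c\alpha+\beta x_t .$$

The environment also draws independent uniform signs $K_t$. For $t\le k$, the state is

$$s_t=(c,\ x_1,\dots,x_{t-1},\ K_1,\dots,K_t).$$

At step $k$, the environment draws an independent variable $z$. It equals $0$ with probability $1/2$ and $\pm1$ with probabilities $(1\pm2v_c\theta)/4$. For $j\le k$, put $y_j=x_j$ if $z=0$ and $y_j=z$ otherwise. The next states are

$$s_{k+t}=(c,\ K_ty_t,\dots,K_ky_k),\qquad1\le t\le k,$$

and all later states equal $c$. After time $k$, the transitions only delete entries, and the expert plays $+1$. This defines an MDP with a Markov expert.

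*One IDM serves all $v$.* Condition on $c$ and fix $t\le k$. Then

$$\mathbb Ey_t=v_c\theta,\qquad\mathbb Ea_t=\gamma v_c\theta,\qquad\mathbb E[a_ty_t]=\beta/2+\alpha\theta=\gamma .$$

So $a_t-\gamma y_t$ is orthogonal to both $1$ and $y_t$. Since $y_t$ is a sign, $\mathbb E[a_t\mid y_t]=\gamma y_t$.

The pair $(a_t,y_t)$ is independent of $s_t$. The entries $K_jy_j$ with $j>t$ are uniform and jointly independent of $(s_t,a_t,y_t)$, because their keys are. Finally, $y_t$ is recovered by multiplying $K_t$, read from $s_t$, by $K_ty_t$, read from $s_{t+k}$. Hence

$$\mathbb E[a_t\mid s_t,s_{t+k}]=\gamma y_t,$$

and this is the same function of $(s_t,s_{t+k})$ for every $v$. The explained fraction is $\gamma^2(1-\theta^2)/(1-\alpha^2)\le\rho$. With one IDM and $2^\ell$ predictors, the family is admissible.

*Neighbors are hard to distinguish.* An action-free trajectory is a fixed function of $c$, the keys, $x_1,\dots,x_k$ and $z$. Given $c$, these variables are independent, and only the law of $z$ depends on $v_c$. Its two possible laws have

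$$\chi^2=\frac{8\theta^2}{1-4\theta^2}\le10\theta^2 .$$

A labeled trajectory adds $k$ conditionally independent actions with means $\beta x_t\pm\alpha\in[-1/7,1/7]$. Each contributes at most $5\alpha^2\le\rho\theta^2$ to the KL divergence. The data laws of neighbors therefore satisfy

$$\mathrm{KL}\le\frac{\theta^2}{\ell}\big(10(m+N)+mk\rho\big)\le\frac{11k\rho\,\theta^2M}{\ell}\le\frac12 .$$

So their total variation distance is at most $1/2$.

*No policy fits both signs.* Fix $c$. Let $Q_\pm^\pi$ be the law of $(s_1,a_1,\dots,s_k,a_k)$ under $\pi$ when $v_c=\pm1$, and let $Q_\pm^\star$ be this law under the corresponding expert. Keeping only the actions gives

$$D^2(Q_+^\star,Q_-^\star)\ge1-(1-\alpha^2)^{k/2}\ge1-e^{-k\alpha^2/2}\ge\frac{9k\alpha^2}{24}.$$

The laws $Q_+^\pi$ and $Q_-^\pi$ differ only through the kernels of $x_1,\dots,x_{k-1}$. For each action, the two means lie in $[-1/7,1/7]$ and differ by $2\alpha\beta/(1-\alpha^2)$. So each step has $\chi^2\le\alpha^2/12$. The chain rule for KL, which also applies to history-dependent $\pi$, gives

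$$D^2(Q_+^\pi,Q_-^\pi)\le\frac{k\alpha^2}{24}.$$

By data processing and the triangle inequality,

$$\sqrt{L_{c,+}(\pi)}+\sqrt{L_{c,-}(\pi)}\ge D(Q_+^\star,Q_-^\star)-D(Q_+^\pi,Q_-^\pi)\ge\sqrt{k\alpha^2/6}.$$

Lemma 5 thus applies with $\sigma=k\alpha^2/12$. Since $k\alpha^2=\min\{1,\ell/M\}/6144$, we obtain

$$R(m,N)\ge C^{-1}\min\Big\{1,\frac{\ell_{\rm sp}}{m+N/(k\rho)}\Big\}.\tag{11}$$

**Combining the families.** If $k\rho<1$, then $m+N\le2\big(m+N/(1+k\rho)\big)$, and we use (10). If $k\rho\ge1$, then $m+N/(k\rho)\le2\big(m+N/(1+k\rho)\big)$, and we use (11). Averaging the resulting bound with (9) proves (5). ∎

### A.6 Proof of Corollary 1

Let $x=\ell_{\rm idm}/(\ell_{\rm idm}+\ell_{\rm sp})$ and $y=\big(1+r/(1+k\rho)\big)^{-1}$. For $\varepsilon$ below a universal constant, Theorem 3 gives $m_r(\varepsilon)\asymp(\ell_{\rm idm}+y\,\ell_{\rm sp})/\varepsilon$. Hence

$$m_r(\varepsilon)/m_0(\varepsilon)\asymp x+(1-x)y .$$

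The right side lies between $\max\{x,y\}$ and $2\max\{x,y\}$. Taking reciprocals gives (6). ∎

## B Extensions

### B.1 Arbitrary Policy Classes

The proof of Theorem 1 never uses the form of the policies in $\Pi_h$. We may replace every $\Pi_h$ by one finite class $\Pi$ of Markov policies. Then (3) and (4) hold with $|\Pi|$ in place of $|\mathcal P|$ and with $\mathrm{apx}(h)=\min_{\pi\in\Pi}\bar d^{\,2}(\pi,p^\star h)$. In this version the IDM only scores action-free data, and no state predictor is needed.

### B.2 Nearly Decodable Actions

Theorem 3 treats the worst case under an upper bound on the explained fraction. A lower bound close to one also makes the lookahead cheap.

Suppose that $h^\star$ satisfies the reverse of (1) with constant $\underline\rho$. In the proof of Theorem 1(a) with $h=h^\star$, let $A_t=w_t\big(g_t(a_t)-\int g_t\,d\pi_t^\star\big)$. Then $G_t=\mathbb E[A_t\mid\mathcal F_t,s_{t+k}]$, so $\mathbb E(A_t-G_t)^2\le(1-\underline\rho)\,\mathbb EA_t^2$. Applying Lemma 2 to $A_t$ with lag $1$, and to $A_t-G_t$ with lag $k$, gives

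$$\mathbb EG^2\le\big(2+2k(1-\underline\rho)\big)\sum_t\mathbb EA_t^2 .$$

By Lemma 3, $\sum_t\mathbb EA_t^2\le4\big(\omega(\pi')+\mathrm{apx}(h^\star)\big)$. So for $h=h^\star$, Theorem 1 also holds with $1-\underline\rho$ in place of $\rho(h^\star)$. In particular, if $(s_t,s_{t+k})$ determines the expert's action, the bound does not depend on $k$. We do not claim that this refinement is sharp for intermediate values of $\underline\rho$.
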